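# On the fast solution of systems with block H-matrices and other maximum-norm stable matrices by nested two-stage iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the resolvents $\lambda(\lambda I+A)^{-1}$, $\lambda>0$, of a nonsingular matrix of order $n$ be bounded by $K$ in a block maximum norm with blocks of size at most $b$. The norms on the blocks need not be known. Suppose that $b,K\le n^{o(1)}$, and that the condition number of $A$ and the distortion of the norm are polynomial in $n$. We prove that $Ax=f$ can then be solved to relative accuracy $\varepsilon$ with $n^{o(1)}\log(1/\varepsilon)$ products by $A$ and $A^T$ and $n^{1+o(1)}\log(1/\varepsilon)$ further operations. The method is randomized and is analyzed in exact arithmetic. Under corresponding bounds on block size and conditioning, it solves nonsymmetric block H-matrix systems of both types, for arbitrary block norms, in almost linear time. For mildly nonlinear systems with such matrices, it gives a two-stage method whose outer steps have almost linear cost and converge essentially as fast as the standard bound for the exact Picard iteration.

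## 1. Introduction

We are concerned with the mildly nonlinear system

$$Ax=G(x),\tag{1}$$

with $A\in\mathbb R^{n\times n}$ large and nonsingular, and with the linear systems $Ax=f$ that arise when $G$ is frozen.

Bai [2] proposed two-stage methods for (1), in which an inner iteration approximates each step $x\mapsto A^{-1}G(x)$. Bai, Migallón, Penadés and Szyld [3] gave block and asynchronous versions. Evans and Bai [1] proved convergence of a general family of these methods when $A$ is a block H-matrix of Type I or II, in arbitrary block norms, and $G$ is block $P$-bounded with $P$ small enough. As in the general asynchronous theory [4], the underlying fact is contraction in a weighted block maximum norm. The contraction factor $1-\delta$ typically tends to one under mesh refinement, and the resulting bound is of order $1/\delta$ sweeps. Krylov acceleration does not improve this in general, as $(1-\delta)$ times a long cyclic shift shows. It is natural to ask whether the hypotheses that guarantee convergence also permit fast solution.

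For point matrices they do. Spielman and Teng [5] solved symmetric diagonally dominant systems in nearly linear time. Cohen et al. [6, 7] removed the symmetry, and Ahmadinejad, Jambulapati, Saberi and Sidford [8] treated point M- and H-matrices. For blocks, Kyng, Lee, Peng, Sachdeva and Spielman [9] treated Hermitian matrices that are block diagonally dominant in the spectral norm. These algorithms depend on the graph structure of the matrix, and some closely related block systems are as hard as general linear systems [10]. To our knowledge, no almost linear bound was known for nonsymmetric block H-matrices in the spectral norm, or for general block norms.

In this paper we show that stability in a maximum norm is enough. Partition $x\in\mathbb R^n$ into blocks $x_j\in\mathbb R^{n_j}$, $j=1,\dots,N$, with $n_j\le b$. A *block maximum norm* is a norm $\|x\|_B=\max_j\|x_j\|_{(j)}$, where the $\|\cdot\|_{(j)}$ are arbitrary norms. It has *distortion at most $\gamma$* if, after multiplication by a constant,

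$$\gamma^{-1}\|x\|_\infty\le\|x\|_B\le\|x\|_\infty .$$

Our only structural assumption is that $\lambda I+A$ is nonsingular and

$$\|\lambda(\lambda I+A)^{-1}\|_B\le K\qquad\text{for all }\lambda>0\tag{2}$$

in some such norm, with $K\ge1$. Let $\kappa$ bound both the distortion and $\|A\|_\infty\|A^{-1}\|_\infty$, let $p\in(0,1)$ be a failure probability, and put

$$\Lambda=\ln\frac{16n\kappa K}{p},\qquad \Psi(\kappa,K)=(bK\Lambda)^{c}\exp\!\big(c\sqrt{\ln\kappa\,\ln\Lambda}\big),\tag{3}$$

where $c$ is an absolute constant. Theorem 1 constructs an approximate inverse of $A$ from $\Psi$ products by $A$ and $A^T$ and $n\Psi$ further operations. It uses no symmetry, sign pattern or geometry, and needs no direct access to the entries of $A$. Theorem 2 applies it to stable stationary iterations, to block H-matrices and to (1). Bounds like (2) are also known for finite element operators without a discrete maximum principle [11].

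Several ideas come from earlier work. Continuation in a shift, with repeated rescaling, is used in [8], and a recursion with a similar subpolynomial overhead in [6]. Preconditioners have been recovered from matrix-vector products for Laplacian-related matrices [12] and for elliptic operators with known geometry [13]. We also use Cauchy sketches [14, 15], sparse recovery [16] and row and column sampling [17]. The new points are that every matrix bounded in a block maximum norm can be compressed from a few products, and that this merely additive approximation suffices for a fast solver.

The results are complexity bounds with large exponents, and the method is synchronous. For the classes in [5, 7, 8, 9], the known polylogarithmic overheads remain smaller.

Section 2 describes the method, Section 3 contains the preliminary results, and Section 4 proves convergence and the cost bounds.

## 2. Establishment of the new method

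We count exact arithmetic operations, including square roots, comparisons and draws of random numbers. A *procedure* for a matrix $M$ evaluates $v\mapsto Mv$ and $v\mapsto M^Tv$. Every matrix below is built by sums and products from $A$ and stored sparse matrices, so its transpose is available at the same cost.

Normalize so that $\|A\|_\infty\le1$ and $\|A^{-1}\|_\infty\le\kappa$. Multiplying $A$ by a positive scalar does not affect (2). Given $M$ and $\lambda$, let $\operatorname{Ref}(M,\lambda)$ be the matrix that maps $f$ to the result of $t$ steps of

$$x\leftarrow x+M\big(f-(\lambda I+A)x\big)$$

started from zero. Then

$$I-\operatorname{Ref}(M,\lambda)(\lambda I+A)=\big(I-M(\lambda I+A)\big)^t.\tag{4}$$

The method lowers a shift $\lambda$ in small steps. It keeps a solver $Z$ for $\lambda I+A$ and a solver $Z_\nu$ for a larger *anchor* shift $\nu$. Put

$$k=4\exp\sqrt{\ln\kappa\,\ln\Lambda}.$$

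The parameters $t=O(\Lambda)$ and $\eta$ are fixed in Section 4. We call the method *nested iteration with learned resolvents* (NLR).

**THE NLR METHOD.** Set $\lambda=\nu=2$ and $Z=Z_\nu=\operatorname{Ref}(I/2,2)$. While $\lambda>1/(4\kappa)$, perform the following steps.

1. Put $\lambda'=(1-\frac1{4K})\lambda$ and $Z'=\operatorname{Ref}(Z,\lambda')$.
2. Apply Lemma 6 below to $H_1=\lambda'Z'$ and $H_2=\nu Z_\nu$ with tolerance $\eta$. This gives a cheap procedure $C$ that approximates $H_1$ and calls no solver.
3. Discard $Z'$ and set
$$Z\leftarrow\operatorname{Ref}\Big(\Big(I+\frac{\nu-\lambda'}{\lambda'}\,C\Big)Z_\nu,\ \lambda'\Big),\qquad \lambda\leftarrow\lambda'.\tag{5}$$
4. If $\lambda\le2\nu/k$, set $\nu\leftarrow\lambda$ and take $Z$ as the new anchor solver.

Return $Z$.

Step 1 alone would add one level of nesting for each small change of the shift. Steps 2 and 3 remove that level, since the new solver calls only $A$, $C$ and the anchor solver. The depth therefore grows only when the shift has fallen by a factor $k/2$.

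Once an approximate inverse $Z$ of $A$ is available, (1) is treated as follows.

**THE TWO-STAGE NLR METHOD.** Given $x^m$, start from $y=x^m$ and perform $s$ inner steps

$$y\leftarrow y+Z\big(G(x^m)-Ay\big).\tag{6}$$

The result is $x^{m+1}$.

## 3. Preliminaries

Inequalities and absolute values are entrywise, $\preceq$ is the semidefinite order, and $e$ is the vector of ones. We write $\mathcal Q$ for the cube $[-1,1]^m$ of the appropriate dimension. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums. We repeatedly use $\|X\|_2^2\le\|X\|_1\|X\|_\infty$.

Following [1], fix consistent norms on the blocks and put $[x]=(\|x_j\|)$ and $[A]=(\|A_{ij}\|)$. Let the block diagonal part $D$ of $A$ be nonsingular. The comparison matrices are

$$\langle A\rangle=[D^{-1}]^{-1}-[D-A],\qquad \langle\langle A\rangle\rangle=I-[I-D^{-1}A].$$

We call $A$ a block H-matrix of Type I (Type II) if $\langle A\rangle$ ($\langle\langle A\rangle\rangle$) is a nonsingular M-matrix. Since $[I-D^{-1}A]\le[D^{-1}][D-A]$, Neumann series show that Type I implies Type II, with

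$$\langle\langle A\rangle\rangle^{-1}[D^{-1}]\le\langle A\rangle^{-1}.\tag{7}$$

A mapping $G$ is block $P$-bounded if $P\ge0$ and $[G(x)-G(y)]\le P[x-y]$ for all $x,y$.

*With high probability* (w.h.p.) means with failure probability at most $\exp(-c_1\Lambda)$, where $c_1$ can be made any prescribed constant by increasing the sample sizes by constant factors. Each call of a subroutine uses fresh randomness. Only $\exp(O(\Lambda))$ events occur in the whole construction, so we may take a union bound over all of them.

The first two lemmas find a change of basis that replaces the unknown norm by $\|\cdot\|_\infty$.

**Lemma 1.** *Let $F\in\mathbb R^{n\times m}$ have block rows $F_j$ of full row rank. From $(b\Lambda)^{O(1)}$ products by $F$ and $(n+m)(b\Lambda)^{O(1)}$ further operations one can compute a block diagonal $W$ such that, w.h.p.,*

$$F_j\mathcal Q\subset W_j\mathcal Q\subset\alpha F_j\mathcal Q,\qquad j=1,\dots,N,$$

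*where $\alpha=(b\Lambda)^{O(1)}$. Blocks $W_j$ of order one are positive.*

*Proof.* Draw $r=O(\Lambda)$ groups of $g=O(b+\Lambda)$ vectors $\xi$ with independent standard Cauchy entries, and compute all products $F\xi$. Fix $j$, and let $h(y)=\|F_j^Ty\|_1$. This norm is the support function of $F_j\mathcal Q$, and $y^TF_j\xi/h(y)$ is standard Cauchy for $y\ne0$. For the $\ell$th group put $\Gamma_\ell=\sum_\xi(F_j\xi)(F_j\xi)^T$.

Each half-space $\{z:y^Tz\ge h(y)\}$, $y\ne0$, contains $F_j\xi$ with probability $1/4$. Half-spaces in $\mathbb R^{n_j}$ have VC dimension at most $b+1$. By the $\epsilon$-net theorem [18], a sample of size $O(b+\Lambda)$ w.h.p. meets every half-space of probability at least $1/4$. Hence, w.h.p.,

$$y^T\Gamma_\ell y\ge h(y)^2\qquad\text{for all }y\text{ and }\ell .$$

For an upper bound, take an Auerbach basis $y_1,\dots,y_{n_j}$ of $h$. Thus $h(y_a)=1$, and the coefficients of any $y$ in this basis have modulus at most $h(y)$. A standard Cauchy variable exceeds $2bg$ in modulus with probability less than $1/(2bg)$. So, with probability at least $1/2$, all the numbers $|y_a^TF_j\xi|$ in a given group are at most $2bg$. Therefore, w.h.p., some $\ell$ satisfies

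$$y^T\Gamma_\ell y\le\beta^2h(y)^2\quad\text{for all }y,\qquad\beta=2b^2g^{3/2}.$$

By John's theorem there is a positive definite $\Gamma_0$ with $y^T\Gamma_0y\le h(y)^2\le b\,y^T\Gamma_0y$. The computable matrix $\Gamma=(\sum_{\ell=1}^r\Gamma_\ell^{-1})^{-1}$ satisfies $\Gamma_0/r\preceq\Gamma\preceq\Gamma_\ell$ for every $\ell\ge1$. Thus

$$h(y)^2/(br)\le y^T\Gamma y\le\beta^2h(y)^2.$$

Let $W_jW_j^T=br\Gamma$ be the Cholesky factorization. Then $h(y)\le\|W_j^Ty\|_1\le b\sqrt r\,\beta\,h(y)$. These inequalities between support functions give the inclusions with $\alpha=b\sqrt r\,\beta$. ∎

**Lemma 2.** *Let $\|H_1\|_B,\|H_2\|_B\le K_0$, with $K_0\ge1$, in an unknown block maximum norm of distortion at most $\gamma\le\exp(O(\Lambda))$. From $(b\Lambda)^{O(1)}$ products by $H_1,H_2$ and $n(b\Lambda)^{O(1)}$ further operations one can compute a block diagonal $W$ such that, w.h.p.,*

$$\|W^{-1}H_aW\|_\infty\le6\alpha^2K_0\quad(a=1,2),\qquad\|W^{-1}\|_\infty\le1,\qquad\|W\|_\infty\le2\alpha\gamma .$$

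*Proof.* Let $W^{(0)}=I$, and obtain $W^{(m+1)}$ by applying Lemma 1 to

$$F^{(m)}=\frac1{6\alpha K_0}\big(W^{(m)},\ H_1W^{(m)},\ H_2W^{(m)}\big)\in\mathbb R^{n\times3n}.$$

Inductively each $W^{(m)}$ is nonsingular, so the rank condition holds. Let $\omega_m$ be the maximum of $\|\cdot\|_B$ on $W^{(m)}\mathcal Q$. Its maximum on $F^{(m)}\mathcal Q$ is at most $\omega_m/(2\alpha)$. Because the norm is a maximum over blocks, Lemma 1 gives $\omega_{m+1}\le\omega_m/2$. Hence $\omega_m\le2^{-m}$. For $d=1+\lceil\log_2\gamma\rceil$ it follows that $W^{(d)}\mathcal Q\subset\mathcal Q=W^{(0)}\mathcal Q$.

The set $W^{(m+1)}\mathcal Q$ is the Cartesian product of its block projections, so it contains $F^{(m)}\mathcal Q$. Consequently

$$H_aW^{(m)}\mathcal Q\subset6\alpha K_0\,W^{(m+1)}\mathcal Q.$$

The Minkowski sum $\mathcal S=\sum_{m<d}W^{(m)}\mathcal Q$ therefore satisfies $H_a\mathcal S\subset6\alpha K_0\,\mathcal S$.

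Finally apply Lemma 1 to $(W^{(0)},\dots,W^{(d-1)})$. Since $\mathcal S$ is also a product set, we obtain $\mathcal S\subset W\mathcal Q\subset\alpha\mathcal S$. This gives $H_aW\mathcal Q\subset6\alpha^2K_0W\mathcal Q$. The other two bounds follow from $\mathcal Q\subset\mathcal S\subset2\gamma\mathcal Q$. ∎

The next two lemmas are standard, and we prove them in the forms needed. A *sampling matrix of rate $\sigma$* is a diagonal matrix with independent entries, equal to $\sigma^{-1/2}$ with probability $\sigma$ and to zero otherwise.

**Lemma 3.** *Let $0<\zeta\le1$ and $q\ge c_2\Lambda/\zeta^2$, with $c_2$ a large constant. Let $F$ have at most $2n$ columns and $\|F\|_2^2\le10$, and let $S$ be a sampling matrix of rate $\sigma$. If $\sigma=1$, or if every row of $F$ has squared Euclidean norm at most $10\sigma/q$, then w.h.p.*

$$\|F^TS^2F-F^TF\|_2\le\zeta.$$

*Proof.* Let $\sigma<1$, and denote the rows by $f_i^T$. The matrices $(S_{ii}^2-1)f_if_i^T$ are independent, have mean zero and have norm at most $10/q$. The sum of their expected squares has norm at most $100/q$. The matrix Bernstein inequality [19] bounds the failure probability by $4n\exp(-q\zeta^2/210)$. ∎

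**Lemma 4** (cf. [16]). *Let $m\ge1$ be an integer, and let $x\in\mathbb R^n$ satisfy $\sum_j\min(|x_j|,\mu)\le m\mu$. From the inner products of $x$ with $O(m\Lambda^2)$ random vectors, chosen independently of $x$, one can compute in $(m\Lambda)^{O(1)}$ operations a sparse $\hat x$ with $\|x-\hat x\|_\infty\le3\mu$ w.h.p.*

*Proof.* Assign the indices independently and uniformly to $10m$ buckets, and store the assignment. For each bucket, measure the sum of its entries. For each bucket and binary digit, also measure the sum over the indices in the bucket having that digit equal to one.

Fix $j$. By Markov's inequality, with probability at least $9/10$ the other indices $i$ in its bucket satisfy $\sum_i\min(|x_i|,\mu)<\mu$, and hence $\sum_i|x_i|<\mu$. In that event the bucket sum is within $\mu$ of $x_j$. If moreover $|x_j|\ge3\mu$, the digits of $j$ are obtained by testing which partial sums exceed $3\mu/2$ in modulus.

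Repeat this $O(\Lambda)$ times. W.h.p., for every $j$ the event occurs in a majority of the repetitions. List the indices decoded from all buckets, estimate each listed entry by the median of its bucket sums, and set the other entries to zero. ∎

We now come to the compression step. The matrix may be dense, and its small entries may carry all of its norm, so recovering only its large entries would not suffice.

**Lemma 5.** *Let $X$ have at most $n$ rows and columns, with $\|X\|_\infty\le u$ and $\|X\|_1\le1/u$ for a known $u>0$. Let $\exp(-O(\Lambda))\le\eta<1$. From $(\Lambda/\eta)^{O(1)}$ products by $X$ and $X^T$ and $n(\Lambda/\eta)^{O(1)}$ further operations one can construct a procedure for a matrix $\widetilde X$ with $\|X-\widetilde X\|_2\le\eta$ w.h.p. The procedure does not call $X$ and costs $n(\Lambda/\eta)^{O(1)}$ operations.*

*Proof.* **Layers.** All entries of $X$ have modulus at most one. Put $d=\lceil\log_2(2n/\eta)\rceil$ and

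$$\varphi_\tau(x)=\operatorname{sign}(x)\min\{\tau,(|x|-\tau)_+\},\qquad\tau=2^{-1},\dots,2^{-d}.$$

Let $X_\tau$ result from applying $\varphi_\tau$ to each entry. The entries of $X-\sum_\tau X_\tau$ have modulus at most $2^{-d}$, so its spectral norm is at most $\eta/2$. It suffices to approximate each $X_\tau$ within $5\sqrt\zeta$, where $\zeta=(\eta/(10d))^2$.

Fix $\tau$, let $q=\lceil c_2\Lambda/\zeta^2\rceil$, and put $\Delta_{ij}=\min(|X_{ij}|,\tau)$. Then $|X_\tau|\le\Delta$ and $\|X_\tau\|_2\le1$. The rows of $X_\tau$ have squared Euclidean norm at most $\tau u$, and its columns at most $\tau/u$. Let $S_c$ and $S_r$ be independent sampling matrices for the columns and the rows, of rates

$$\sigma_c=\min(1,q\tau/u),\qquad\sigma_r=\min(1,q\tau u).$$

**Recovery of the sampled columns.** W.h.p., every row satisfies

$$\sum_{j\text{ sampled}}\Delta_{ij}\le2\sigma_cu\le2q\tau.\tag{8}$$

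This is immediate if $\sigma_c=1$. Otherwise it is Chernoff's bound for independent variables in $[0,\tau]$ with total mean at most $q\tau$. Thus $\Delta S_c$ has row sums at most $2u\sqrt{\sigma_c}$, column sums at most $1/(u\sqrt{\sigma_c})$, and entries at most $\tau/\sqrt{\sigma_c}$. It follows that $\|\Delta S_c\|_2\le\sqrt2$, and that its rows have squared Euclidean norm at most $2\tau u$.

By (8), Lemma 4 applies to each row of $X$ restricted to the sampled columns, with $\mu=\zeta\tau/9$ and $m=\lceil18q/\zeta\rceil$. One product by $X$ takes the same measurement of all rows. We thus obtain estimates $\widehat X_{ij}$, for all $i$ and all sampled $j$, with error at most $\zeta\tau/3$. Put $Y=\varphi_\tau(\widehat X)S_c$.

If $|X_{ij}|<\tau/2$, then $\varphi_\tau$ vanishes at both $X_{ij}$ and $\widehat X_{ij}$. Otherwise $\Delta_{ij}\ge\tau/2$. Since $\varphi_\tau$ is 1-Lipschitz, we get

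$$|Y-X_\tau S_c|\le\tfrac23\zeta\,\Delta S_c,\qquad|Y|\le2\Delta S_c .$$

Consequently

$$\|Y-X_\tau S_c\|_2\le\zeta,\qquad\|Y\|_2^2\le8.\tag{9}$$

Each row of $Y$ has squared norm at most $8\tau u$ and, by (8), at most $4q$ nonzero entries.

The same construction for $X^T$ gives a matrix $Y'$, with at most $4q$ nonzero entries in each column, such that

$$\|Y'-S_rX_\tau\|_2\le\zeta,\qquad\|Y'\|_2^2\le8.\tag{10}$$

**Reconstruction of the layer.** Lemma 3 for $X_\tau^T$ and $S_c$, together with (9), gives

$$\|YY^T-X_\tau X_\tau^T\|_2\le\zeta+(2\sqrt2+\sqrt2)\zeta\le6\zeta.\tag{11}$$

The matrix $(Y,X_\tau)$ is independent of $S_r$. Its squared spectral norm is at most $9$, and its rows have squared norm at most $9\tau u$. Applying Lemma 3 to it, we find $\|S_rY\|_2\le3$ and $\|Y^TS_r^2X_\tau-Y^TX_\tau\|_2\le\zeta$. By (10),

$$\|Y^TS_rY'-Y^TX_\tau\|_2\le4\zeta.\tag{12}$$

Define

$$\widetilde X_\tau=Y(Y^TY+\zeta I)^{-1}Y^TS_rY',\qquad J=\zeta(YY^T+\zeta I)^{-1}.$$

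Since $J=I-Y(Y^TY+\zeta I)^{-1}Y^T$,

$$X_\tau-\widetilde X_\tau=JX_\tau+Y(Y^TY+\zeta I)^{-1}\big(Y^TX_\tau-Y^TS_rY'\big).$$

The singular value decomposition of $Y$ shows that

$$\|J\|_2\le1,\qquad\|JY\|_2\le\frac{\sqrt\zeta}2,\qquad\|Y(Y^TY+\zeta I)^{-1}\|_2\le\frac1{2\sqrt\zeta}.$$

By (11), $\|JX_\tau\|_2^2\le\zeta/4+6\zeta$. With (12) this gives $\|X_\tau-\widetilde X_\tau\|_2\le\frac92\sqrt\zeta$.

The spectrum of $Y^TY+\zeta I$ lies in $[\zeta,9]$. Replace its inverse by $O(\zeta^{-1}\ln(1/\zeta))$ terms of the series

$$\frac19\sum_{\ell\ge0}\Big(I-\frac{Y^TY+\zeta I}9\Big)^\ell .$$

This raises the error to at most $5\sqrt\zeta$. Since $Y$ and $Y'$ have at most $4qn$ nonzero entries each, the cost bounds follow. ∎

**Lemma 6.** *Let $H_1,H_2$ be given by procedures, with $\|H_a\|_B\le2K$ in an unknown block maximum norm of distortion at most $\kappa$. Let $\exp(-O(\Lambda))\le\eta<1$. There are a priori bounds $K_*=(b\Lambda)^{O(1)}K\ge1$ and $q_*=(bK\Lambda/\eta)^{O(1)}$ with the following property. From $q_*$ calls of the procedures and $nq_*$ further operations one can construct a norm $\|\cdot\|_*$ and a procedure $C$ such that, w.h.p.,*

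$$\|H_1\|_*,\ \|H_2\|_*\le K_*,\qquad\|H_1-C\|_*\le\eta,$$

*and $\|\cdot\|_*$ is equivalent to $\|\cdot\|_\infty$ within a factor $\exp(O(\Lambda))$. The procedure $C$ calls neither $H_1$ nor $H_2$ and costs at most $nq_*$ operations.*

*Proof.* By Lemma 2 we find $W$ such that the matrices $H_a'=W^{-1}H_aW$ have absolute row sums at most $K_1=12\alpha^2K$.

To control the columns, put

$$U=\frac{|H_1'|+|H_2'|}{4K_1},\qquad w=\sum_{m\ge0}(U^T)^me.$$

Since $\|U\|_\infty\le1/2$, we have $e\le w\le2ne$ and $U^Tw\le w$. So the transposes of $H_1'$ and $H_2'$ have norm at most $4K_1$ in the norm $\max_i|x_i|/w_i$, whose distortion is at most $2n$.

We need not compute $w$. Apply Lemma 2 to these transposes with blocks of size one, and round the resulting diagonal entries down to powers of two. We obtain $\Pi=\operatorname{diag}(\pi_i)$ with $1\le\pi_i\le4\alpha n$ and

$$\sum_j|(H_a')_{ij}|\le K_*,\qquad\sum_i\pi_i|(H_a')_{ij}|\le K_*\pi_j,\qquad K_*=48\alpha^2K_1.\tag{13}$$

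Put $V=W\Pi^{-1/2}$ and $\|x\|_*=\|V^{-1}x\|_2$. The bounds on $W$ and $\Pi$ give the asserted equivalence of norms. By Cauchy–Schwarz and (13),

$$\sum_i\pi_i(H_a'x)_i^2\le K_*\sum_{i,j}\pi_i|(H_a')_{ij}|x_j^2\le K_*^2\sum_j\pi_jx_j^2,$$

so $\|H_a\|_*\le K_*$.

Group the indices into $r=O(\Lambda)$ classes according to the value of $\pi_i$. Let $X$ be the submatrix of $K_*^{-1}V^{-1}H_1V$ whose rows have weight $\pi$ and whose columns have weight $\pi'$. By (13), $\|X\|_\infty\le u$ and $\|X\|_1\le1/u$, with $u=\sqrt{\pi/\pi'}$. Approximate each of these $r^2$ submatrices by Lemma 5, with tolerance $\eta/(K_*r^2)$. Assemble the approximations into $\widetilde C$ and take $C=K_*V\widetilde CV^{-1}$. ∎

## 4. The global convergence and complexity theory

We first analyze the NLR method under (2), and then verify (2) for the matrix classes of the Introduction.

**Theorem 1.** *Let $A$ be nonsingular and satisfy (2) in a block maximum norm with blocks of size at most $b$ and distortion at most $\kappa$. Let $\|A\|_\infty\le a$ and $\|A^{-1}\|_\infty\le\kappa/a$. Suppose that the partition and the numbers $a,\kappa,K,p$ are given. Then the NLR method constructs a procedure $Z$ such that, with probability at least $1-p$,*

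$$\|I-ZA\|_\infty\le\tfrac12.\tag{14}$$

*The construction, and each later application of $Z$, take at most $\Psi(\kappa,K)$ products by $A$ or $A^T$ and $n\Psi(\kappa,K)$ further operations, with $\Psi$ as in (3). When (14) holds, for every $f$ and $\varepsilon\in(0,1)$, the result of $\lceil\log_2(1/\varepsilon)\rceil$ steps of $x\leftarrow x+Z(f-Ax)$ started from zero satisfies*

$$\|x-A^{-1}f\|_\infty\le\varepsilon\|A^{-1}f\|_\infty .$$

*Proof.* By scaling we may take $a=1$. Write $R_\lambda=\lambda(\lambda I+A)^{-1}$, and set

$$\eta=\frac1{12kK_*},\qquad\epsilon_1=\frac1{60kK_*^2}.$$

Both are at least $\exp(-O(\Lambda))$.

Call $\|\cdot\|_\infty$, $\|\cdot\|_B$ and all norms produced by successful calls of Lemma 6 *admissible*. They are uniformly equivalent within a factor $\exp(O(\Lambda))$. We can therefore fix $\epsilon_0=\exp(-O(\Lambda))$ such that $\|E\|_\infty\le\epsilon_0$ implies $\|E\|\le\epsilon_1$ in every admissible norm.

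Say that $Z$ is a *solver at $\lambda$* if $E=I-Z(\lambda I+A)$ satisfies $\|E\|_\infty\le\epsilon_0$. In that case

$$\lambda Z=(I-E)R_\lambda.\tag{15}$$

By (4), we can fix $t=O(\Lambda)$, $t\ge2$, such that $\operatorname{Ref}(M,\lambda)$ is a solver at $\lambda$ whenever $\|I-M(\lambda I+A)\|\le1/2$ in some admissible norm.

**Convergence.** We show by induction that, at the start of each pass, $Z$ is a solver at $\lambda$, $Z_\nu$ is a solver at $\nu$, and $2\nu/k<\lambda\le\nu$. This holds initially, because $I-\frac12(2I+A)=-A/2$ and $k\ge4$.

In Step 1, (15) gives

$$I-Z(\lambda'I+A)=E+\frac1{4K}(I-E)R_\lambda .$$

By (2), its $B$-norm is at most $\epsilon_1+(1+\epsilon_1)/4\le1/2$. Hence $Z'$ is a solver at $\lambda'$.

By (2) and (15), the matrices $H_1,H_2$ of Step 2 have $B$-norm at most $2K$, so Lemma 6 applies. We assume that each such call succeeds. There are $O(K\Lambda)$ passes, so the total failure probability is at most $p$. Using (15) again, now in the norm $\|\cdot\|_*$ of the current pass, we obtain

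$$\|R_{\lambda'}\|_*,\ \|R_\nu\|_*,\ \|C\|_*\le2K_*,\qquad\|R_{\lambda'}-C\|_*\le\eta+2\epsilon_1K_*.\tag{16}$$

Put $\theta=(\nu-\lambda')/\lambda'$. Since $\lambda'\ge3\lambda/4>\nu/k$, we have $0\le\theta\le k$. Let

$$L=(\nu I+A)^{-1}(\lambda'I+A)=I-\frac{\nu-\lambda'}\nu R_\nu .$$

Then $\|L\|_*\le3K_*$ and $L^{-1}=I+\theta R_{\lambda'}$. With $E_\nu=I-Z_\nu(\nu I+A)$ we have $Z_\nu(\lambda'I+A)=(I-E_\nu)L$. Therefore

$$I-(I+\theta C)Z_\nu(\lambda'I+A)=\theta(R_{\lambda'}-C)L+(I+\theta C)E_\nu L.$$

By (16), the $*$-norm of the right side is at most

$$3kK_*(\eta+2\epsilon_1K_*)+3K_*(1+2kK_*)\epsilon_1\le3kK_*\eta+15kK_*^2\epsilon_1=\tfrac12 .$$

Thus (5) is a solver at $\lambda'$. Step 4 restores $\lambda>2\nu/k$, which completes the induction. Note that the accuracy $\epsilon_0$ is regained in every pass, because $\operatorname{Ref}$ forms its residuals with $A$ itself.

At termination $\lambda\kappa\le1/4$, so $\|R_\lambda\|_\infty\le\lambda\kappa/(1-\lambda\kappa)\le1/3$. Since $I-ZA=E+(I-E)R_\lambda$, inequality (14) follows. The error bound for $x$ is immediate from (14).

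**Cost.** All shifts lie in $[3/(16\kappa),2]$, and each change of the anchor divides it by at least $k/2$. The number $d$ of changes therefore satisfies

$$d\le\frac{\ln(11\kappa)}{\ln(k/2)}\le4+\sqrt{\frac{\ln\kappa}{\ln\Lambda}}.$$

One application of (5) makes $t$ calls each of the anchor solver, of $C$ and of $A$. By induction on the number of anchors, every solver that occurs, including $Z'$, costs $O(t^{d+3})$ products and $O(t^{d+3}nq_*)$ further operations. Here $q_*=(bK\Lambda k)^{O(1)}$.

Each of the $O(K\Lambda)$ passes calls these solvers or their transposes at most $q_*$ times. The construction thus takes

$$(bK\Lambda k)^{O(1)}\,t^{d+3}=(bK\Lambda)^{O(1)}\exp\!\big(O(\sqrt{\ln\kappa\,\ln\Lambda})\big)$$

products, and at most $n$ times a quantity of the same form in further operations. This is (3). ∎

Theorem 1 has the following consequences. In each part the partition and the stated numerical bounds are given, but the norms and weight vectors are not. The conclusions hold with probability at least $1-p$.

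**Theorem 2.** *Let all blocks have size at most $b$, and let $0<\varepsilon\le1/2$.*

*(a) Suppose that $\|T^m\|_B\le K(1-\delta)^m$ for all $m\ge0$, with $0<\delta<1$, in a block maximum norm of distortion at most $\gamma$. Then $x=Tx+f$ can be solved to relative accuracy $\varepsilon$ in $\|\cdot\|_\infty$ with*

$$O\big(\Psi(2K^2\gamma^2/\delta,\,K)\log(1/\varepsilon)\big)$$

*products by $T$ or $T^T$, and $n$ times as many further operations.*

*(b) Let $A$ be a block H-matrix of Type I or Type II with $\operatorname{nnz}(A)$ nonzero entries. Let the block norms satisfy $\gamma^{-1}\|z\|_\infty\le\|z\|\le\|z\|_\infty$, and let $\|\langle\langle A\rangle\rangle^{-1}\|_\infty\le h$ with $h\ge2$. Then a procedure $Z$ satisfying (14) can be constructed, and afterwards applied, in*

$$\mathcal W=O\big((\operatorname{nnz}(A)+b^2n)\,\Psi(2\gamma^2h^3,1)\big)$$

*operations. In particular, $\mathcal W=\operatorname{nnz}(A)\,n^{o(1)}$ if $b\le n^{o(1)}$ and $\gamma,h,1/p\le n^{O(1)}$.*

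*(c) In addition to the hypotheses of (b), let $G$ be block $P$-bounded with $\rho(Q)<1$, where*

$$Q=\langle A\rangle^{-1}P\quad\text{(Type I)},\qquad Q=\langle\langle A\rangle\rangle^{-1}[D^{-1}]P\quad\text{(Type II)}.$$

*Let $\varrho<1$ and $\chi\ge1$ be such that $Qu\le\varrho u$ for some $u$ with $e\le u\le\chi e$. Such $u$ and $\chi$ exist for every $\varrho\in(\rho(Q),1)$. Take $s=\lceil\log_2(4\gamma\chi/(1-\varrho))\rceil$. Then, for every $x^0$, the two-stage NLR method converges to the unique solution $x^*$ of (1), and*

$$\|x^m-x^*\|_u\le\Big(\frac{1+\varrho}2\Big)^m\|x^0-x^*\|_u,\qquad\|x\|_u=\max_j\frac{\|x_j\|}{u_j}.$$

*Each outer step takes one evaluation of $G$ and $O(s\mathcal W)$ operations.*

*Proof.* (a) For $A=I-T$ and $\lambda>0$,

$$\lambda(\lambda I+A)^{-1}=\frac\lambda{1+\lambda}\sum_{m\ge0}(1+\lambda)^{-m}T^m .$$

This gives (2). Moreover $\|A\|_\infty\le2K\gamma$ and $\|A^{-1}\|_\infty\le K\gamma/\delta$. Theorem 1 therefore applies with $\kappa=2K^2\gamma^2/\delta$.

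(b) It suffices to treat Type II. Put $T=I-D^{-1}A$ and $v=\langle\langle A\rangle\rangle^{-1}e$. Then $e\le v\le he$ and

$$[T]v=v-e\le(1-1/h)v .$$

So $T$ has norm at most $1-1/h$ in the block maximum norm $\max_j\|x_j\|/v_j$, whose distortion is at most $\gamma h$. As in (a), Theorem 1 applies to $I-T$ with $K=1$ and $\kappa=2\gamma^2h^3$. Multiplying the resulting procedure on the right by $D^{-1}$ gives (14). Forming $D^{-1}$ costs $O(b^2n)$, and each product by $T$ or $T^T$ then costs $O(\operatorname{nnz}(A)+bn)$.

(c) A suitable $u$ is a multiple of $(\varrho I-Q)^{-1}e$. Let $\Phi(x)=A^{-1}G(x)$. The series $A^{-1}=\sum_mT^mD^{-1}$, together with (7) in the Type I case, yields

$$[\Phi(x)-\Phi(y)]\le Q[x-y].$$

Hence $\Phi$ is a $\varrho$-contraction in $\|\cdot\|_u$ and has a unique fixed point $x^*$. With $E=I-ZA$, the inner iteration (6) gives

$$x^{m+1}=\Phi(x^m)+E^s\big(x^m-\Phi(x^m)\big).$$

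The norm $\|\cdot\|_u$ has distortion at most $\gamma\chi$, so $\|E^s\|_u\le\gamma\chi2^{-s}\le(1-\varrho)/4$. Therefore

$$\|x^{m+1}-x^*\|_u\le\Big(\varrho+\frac{(1-\varrho)(1+\varrho)}4\Big)\|x^m-x^*\|_u\le\frac{1+\varrho}2\,\|x^m-x^*\|_u .\qquad∎$$

Part (a) with $K=1$ covers every linear iteration satisfying the block maximum norm criterion [4] for asynchronous convergence. Part (c) uses the hypotheses on $A$ and $G$ of [1, Theorem 1]. It makes the dependence on the conditioning $h$ of the linear part subpolynomial. It does not remove the factor $1/(1-\varrho)$ from the number of outer steps.

Finally, some polynomial dependence on $b$ and on $K$ is unavoidable in Theorem 1. Every symmetric positive definite matrix satisfies (2) with $(b,K)=(n,1)$ and with $(b,K)=(1,\sqrt n)$. For such matrices, even with polynomial condition number, solution to inverse polynomial accuracy requires a number of products that is linear in $n$ up to logarithmic factors in the worst case [20].
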